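# A semilocal convergence theorem for Newton's method that uses the sign of the second derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for $F(x)=0$ in Banach spaces is studied when $F''$ satisfies a Lipschitz condition centered at the starting point $x_0$. Gutiérrez's cubic criterion is extended to a family of cubic criteria, indexed by a real number $\lambda<1/2$ that approximates the operator $F'(x_0)^{-1}F''(x_0)F'(x_0)^{-1}F(x_0)$. When this operator is relatively close to a negative multiple of the identity, the Kantorovich parameter may be arbitrarily large. Under a compatibility condition on the constants, the criterion is best possible for $\lambda\ge0$, and best possible up to absolute factors for $\lambda<0$. Error estimates and a uniqueness ball are given. For real functions the exact criterion is found for every $\lambda$.

*Keywords:* Nonlinear equations in Banach spaces; Newton's method; Center-Lipschitz condition; Majorizing sequences; Optimal convergence criteria

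*AMS classification:* 47J25, 65J15

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, $\Omega_0\subseteq X$ is open and convex, and $F:\Omega_0\to Y$ is twice Fréchet differentiable. We fix a point $x_0\in\Omega_0$ at which the bounded inverse $\Gamma_0=F'(x_0)^{-1}$ exists. We seek a solution of

$$F(x)=0 \tag{1.1}$$

as the limit of the Newton sequence

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n\ge0. \tag{1.2}$$

The Kantorovich theorem [12] derives convergence from a bound for $F''$ on a ball. Huang [10] used a Lipschitz condition on $F''$ instead, and Gutiérrez [9] required this condition only at $x_0$. His hypotheses are

$$\|\Gamma_0F(x_0)\|\le a,\qquad \|\Gamma_0F''(x_0)\|\le b, \tag{1.3}$$

$$\|\Gamma_0(F''(x)-F''(x_0))\|\le k\|x-x_0\|,\qquad x\in\Omega_0. \tag{1.4}$$

By [9, Theorem 2.3], the sequence (1.2) converges to a solution if $\Omega_0$ contains a suitable ball and

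$$p(t)=a-t+\frac b2t^2+\frac k6t^3 \tag{1.5}$$

has a positive root. Ezquerro, González and Hernández [4] allowed a general modulus in (1.4), and the center was moved to an auxiliary point in [5].

The criteria of [4, 9, 10] belong to the majorant theory of Zabrejko and Nguen [16], Wang [15], and Ferreira and Svaiter [6]. Let $a_0,b_0$ be the exact values of the norms in (1.3). Every majorant in that theory lies above $a_0-t+b_0t^2/2$, so it can have a root only if

$$a_0b_0\le\tfrac12. \tag{1.6}$$

Argyros and Hilout [1, 2] obtained refinements from a center-Lipschitz constant for $\Gamma_0F'$. Such a constant is at least $b_0$, so using it to invert $F'(x_1)$ still requires $a_0b_0<1$. Monotone convergence theorems [13, Section 13.3] have no such restriction, but they need an ordering and convexity of $F$.

A norm bound cannot distinguish $x-x^2=a$, which has no real solution for $a>1/4$, from $x+x^2=a$, which Newton's method solves from $x_0=0$ for every $a>0$. To retain the sign we use the operator of [8, 9],

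$$L_F(x_0)=\Gamma_0F''(x_0)\Gamma_0F(x_0):X\to X.$$

We choose a real number $\lambda<1/2$ and bounds

$$\|L_F(x_0)-\lambda I\|\le\varepsilon,\qquad \|(L_F(x_0)-\lambda I)\Gamma_0F(x_0)\|\le\delta. \tag{1.7}$$

These involve only data at $x_0$. By (1.3), the choice $\lambda=0$, $\varepsilon=ab$, $\delta=a^2b$ is always available.

Theorem 2.4 proves convergence when a cubic built from (1.3), (1.4) and (1.7) has a positive root and $\Omega_0$ contains a specified ball. For the choice just mentioned it reduces to Gutiérrez's theorem. Other choices go beyond (1.6). For example, if $-ab\le\lambda\le-1$ and $\Omega_0$ contains the closed ball of radius $2a$ about $x_0$, it suffices that

$$2\varepsilon|\lambda|+2b\delta+22ka^3b\le\lambda^2,$$

and this can hold with $a_0b_0$ arbitrarily large.

We then examine optimality, assuming $\delta\le a\varepsilon$ and $|\lambda|+\varepsilon\le ab$. The criterion cannot be weakened for $\lambda\ge0$. For $\lambda<0$, at most absolute factors in $k,\varepsilon,\delta$ can be gained. We also determine the exact criterion on the real line, and extend Theorem 2.4 to the moduli of [4].

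The main difficulty is the case $\lambda<0$. The first step overshoots, and the following steps return towards $x_0$. For large $|\lambda|$ they roughly halve the distance each time, as happens near a singular root [7]. We rescale the iterates so that this return path becomes short and (1.2) becomes a damped Newton iteration. A different correspondence between transformations and step sizes appears in [14]. After rescaling we majorize positions and residuals together, as in [6].

## 2. Main results

We assume (1.3), (1.4) and (1.7), with $a,k>0$. Open and closed balls are written $B(x;r)$ and $\overline B(x;r)$. Put

$$d=-\Gamma_0F(x_0),\qquad \gamma=\sqrt{1-2\lambda},\qquad s_*=\frac2{1+\gamma},\qquad y=x_0+s_*d.$$

If $\lambda\ge0$, let $g=1$ and $\sigma=s_*$. If $\lambda<0$, let

$$g=\frac{1+\gamma^2}{2\gamma},\qquad \sigma=\frac2g-s_*.$$

In both cases let $M=\frac12(17g+6/g-21)$, and define

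$$p_\lambda(t)=\frac k6(as_*+t)^3+\frac b2t^2-(\gamma-\varepsilon s_*)t+\frac\delta2s_*^2, \tag{2.1}$$

$$P_\lambda(t)=\frac{Mk}6(a\sigma+t)^3+\frac b2t^2-(\gamma-\varepsilon\sigma)t+\frac\delta2\sigma^2. \tag{2.2}$$

For $\lambda\ge0$ these polynomials coincide. For $\lambda<0$ we have $\gamma>1$ and $1<g\le(\gamma+1)/2$, and

$$1<\frac\sigma{s_*}=\frac{\gamma^2+2\gamma-1}{\gamma^2+1}\le\sqrt2,\qquad 1<M\le\frac{17}4\gamma. \tag{2.3}$$

Thus $P_\lambda>p_\lambda$ on $[0,\infty)$ when $\lambda<0$.

Our criterion is that $P_\lambda$ has a positive root, and $r$ denotes the least one. Then $p_\lambda$ has positive roots $r_1\le r_2$. We have $r=r_1$ if $\lambda\ge0$, and $r_1<r<r_2$ if $\lambda<0$.

Let $\{s_n\}$ be the Newton sequence for $q(s)=1-s+\lambda s^2/2$ with $s_0=0$, so that $s_1=1$. For $n\ge1$, put $g_n=1$ if $\lambda\ge0$ and $g_n=(1-\lambda s_n)/\gamma$ if $\lambda<0$. Set

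$$c_n=\frac{s_n}{g_n},\qquad \ell_n=c_1+\sum_{j=1}^{n-1}|c_{j+1}-c_j|,\qquad \theta_n=2-\frac{g_n}{g_{n+1}}.$$

**Lemma 2.1.** *We have $s_n\to s_*$, $g=g_1$, $g_n\downarrow1$, $0<c_n\le\ell_n\uparrow\sigma$ and $gc_n\le\max\{1,s_*\}$. If $\lambda\ge0$, then $c_n=\ell_n$. Moreover $0<\theta_n\le1$, $\theta_n\to1$, and*

$$\sum_{n\ge1}g_n(1-\theta_n)=2g+\frac1g-3. \tag{2.4}$$

**Proof.** The case $\lambda=0$ is trivial. Otherwise put $\gamma_n=1-\lambda s_n$. Since $\gamma_n^2-2\lambda q(s_n)=\gamma^2$, we have $\gamma_{n+1}=\frac12(\gamma_n+\gamma^2/\gamma_n)$. Hence $\gamma_n\downarrow\gamma=1-\lambda s_*$ for $n\ge1$.

If $\lambda>0$, it follows that $c_n=s_n\uparrow s_*$. If $\lambda<0$, then $s_n\downarrow s_*$, and $c_n=\gamma s_n/(1-\lambda s_n)$ decreases from $1/g$ to $s_*$. This gives the assertions on $c_n$ and $\ell_n$.

In both cases $2g_{n+1}=g_n+1/g_n$. Therefore $\theta_n=1/(g_ng_{n+1})$ and

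$$g_n(1-\theta_n)=g_n-\frac1{g_{n+1}}=(g_n-g_{n+1})+2(g_{n+1}-g_{n+2}).$$

Summation gives (2.4). □

We now construct the majorizing sequence. Let $m(\ell)=1-\lambda\ell$ if $\lambda\ge0$, and $m(\ell)=\gamma$ if $\lambda<0$. Then $m(c_n)=m(\ell_n)$ and $m(\sigma)=\gamma$. Define

$$\varphi(\ell,t)=\frac{gk}6(a\ell+t)^3+\frac b2t^2+\varepsilon\ell t+\frac\delta2\ell^2-m(\ell)t.$$

With $T=a\sigma+r$, put

$$\alpha_n=\frac k4T^3g_n(1-\theta_n),\qquad \beta_n=\frac k4T^3(g_n-g_{n+1}),\qquad A_n=\sum_{j=1}^{n-1}(2\alpha_j+\beta_j).$$

By (2.4), $A_n\uparrow A_\infty=(M-g)kT^3/6$. Hence

$$\varphi(\sigma,r)+A_\infty=P_\lambda(r)=0. \tag{2.5}$$

Starting from $t_1=0$, let

$$\rho_n=\varphi(\ell_n,t_n)+A_n,\qquad t_{n+1}=t_n+\frac{\theta_n\rho_n+\varphi_\ell(\ell_n,t_n)(\ell_{n+1}-\ell_n)+\alpha_n}{-\varphi_t(\ell_n,t_n)}. \tag{2.6}$$

Subscripts on $\varphi$ denote partial derivatives. Let $\nu_n$ be the remainder at $(\ell_{n+1},t_{n+1})$ of the first-order Taylor expansion of $\varphi$ about $(\ell_n,t_n)$.

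**Lemma 2.2.** *Suppose that $P_\lambda$ has a positive root. Then $\varphi_t(\ell_n,t_n)<0$ for all $n\ge1$, $t_n\uparrow r$, and*

$$\rho_{n+1}=(1-\theta_n)\rho_n+\alpha_n+\beta_n+\nu_n. \tag{2.7}$$

**Proof.** For $\ell>0$ and $t\ge0$, the derivative $\varphi_\ell$ and all second partial derivatives of $\varphi$ are nonnegative, and $\varphi_{tt}>0$.

Suppose that $0\le t_n<r$ and $\rho_n\ge0$, as is true for $n=1$. Expand (2.5) about $(\ell_n,t_n)$. With derivatives taken at that point,

$$-\varphi_t\,(r-t_n)>\varphi(\ell_n,t_n)+A_\infty+\varphi_\ell\,(\sigma-\ell_n)\ge\theta_n\rho_n+\alpha_n+\varphi_\ell\,(\ell_{n+1}-\ell_n)\ge0.$$

Thus $\varphi_t<0$ and $t_n\le t_{n+1}<r$. It follows that $\nu_n\ge0$. By (2.6),

$$\varphi(\ell_{n+1},t_{n+1})=\varphi(\ell_n,t_n)-\theta_n\rho_n-\alpha_n+\nu_n.$$

Adding $A_{n+1}$ gives (2.7), and so $\rho_{n+1}\ge0$.

Let $t_\infty=\lim t_n\le r$. By (2.6), $\rho_n\to0$. Hence $P_\lambda(t_\infty)\le\varphi(\sigma,t_\infty)+A_\infty=0$, which forces $t_\infty=r$. □

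Next we rescale the Newton sequence. Write $Q=\Gamma_0F''(x_0)$ and $E=\lambda I-L_F(x_0)$. Then

$$Q(d,w)=-\lambda w+Ew,\qquad \|E\|\le\varepsilon,\qquad \|Ed\|\le\delta.$$

Define $R$ and $D$ by

$$\Gamma_0F(x_0+x)=x-d+\tfrac12Q(x,x)+R(x),$$

$$D(x)=R'(x)x-2R(x)=\int_0^1(2\tau-1)R''(\tau x)(x,x)\,d\tau.$$

From (1.4) and $\int_0^1|2\tau-1|\tau\,d\tau=1/4$ we get

$$\|R''(x)\|\le k\|x\|,\quad \|R'(x)\|\le\frac k2\|x\|^2,\quad \|R(x)\|\le\frac k6\|x\|^3,\quad \|D(x)\|\le\frac k4\|x\|^3. \tag{2.8}$$

Substituting $x=sd+w$ gives

$$\Gamma_0F(x_0+sd+w)=-q(s)d+W(s,w), \tag{2.9}$$

where

$$W(s,w)=(1-\lambda s)w+\tfrac12s^2Ed+sEw+\tfrac12Q(w,w)+R(sd+w).$$

For $n\ge1$ let

$$H_n(c,v)=m(c)v+\tfrac12c^2Ed+cEv+\tfrac12Q(v,v)+g_n^{-2}R\big(g_n(cd+v)\big).$$

Whenever $x_n$ exists, define $z_n$ and $v_n$ by

$$x_n=x_0+g_nz_n,\qquad z_n=c_nd+v_n.$$

In particular $v_1=0$.

**Lemma 2.3.** *Let $n\ge1$ and $x_n\in\Omega_0$. Then $\Gamma_0F'(x_n)=g_n\partial_vH_n(c_n,v_n)$. If this operator is invertible, then*

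$$\theta_nH_n(c_n,v_n)+H_n'(c_n,v_n)(c_{n+1}-c_n,\,v_{n+1}-v_n)=e_n, \tag{2.10}$$

*where $e_n=(1-\theta_n)g_n^{-2}D(g_nz_n)$.*

**Proof.** The first assertion follows by differentiating (2.9) in $w$, because $1-\lambda s_n=g_nm(c_n)$.

Put $w_n=g_nv_n$. Linearize (2.9) at $(s_n,w_n)$ and evaluate at $(s_{n+1},w_{n+1})$. The left side gives zero by (1.2), and the term $q(s)d$ gives zero by the definition of $s_{n+1}$. So the linearization of $W$ gives zero as well. For $\lambda\ge0$ this is (2.10).

For $\lambda<0$, let

$$V(u,s,w)=\gamma uw+\tfrac12s^2Ed+sEw+\tfrac12Q(w,w)+R(sd+w).$$

Then $W$ is obtained from $V$ by the affine substitution $u=(1-\lambda s)/\gamma$. With $Z_n=g_n(1,c_n,v_n)$, we therefore have

$$V(Z_n)+V'(Z_n)(Z_{n+1}-Z_n)=0. \tag{2.11}$$

Write $\Delta=(c_{n+1}-c_n,v_{n+1}-v_n)$, so that

$$Z_{n+1}-Z_n=\Big(\frac{g_{n+1}}{g_n}-1\Big)Z_n+g_{n+1}(0,\Delta).$$

All terms of $V$ except $R$ are homogeneous of degree two. Hence $V'(Z_n)Z_n=2V(Z_n)+D(g_nz_n)$. Also $V(g_n,g_nc,g_nv)=g_n^2H_n(c,v)$. Thus (2.11) reads

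$$\Big(\frac{2g_{n+1}}{g_n}-1\Big)g_n^2H_n+\Big(\frac{g_{n+1}}{g_n}-1\Big)D(g_nz_n)+g_ng_{n+1}H_n'\Delta=0,$$

with $H_n$ and $H_n'$ evaluated at $(c_n,v_n)$. Division by $g_ng_{n+1}$ gives (2.10). □

**Theorem 2.4.** *Let $F$ satisfy (1.3), (1.4) and (1.7), with $\lambda<1/2$. Suppose that $P_\lambda$ has a least positive root $r$, and that*

$$\overline B\big(x_0;\,a\max\{1,s_*\}+gr\big)\subseteq\Omega_0. \tag{2.12}$$

*Then the sequence (1.2) is well defined and converges to a solution $x^*$ of (1.1), and*

$$\|x^*-x_n\|\le a|s_*-s_n|+(r-t_n)+(g_n-1)t_n,\qquad n\ge1. \tag{2.13}$$

*The point $x^*$ lies in $\overline B(y;r_1)$ and is the only solution there. If $r_1<r_2$, which is always so for $\lambda<0$, then it is the only solution in $B(y;r_2)\cap\Omega_0$, and the convergence is quadratic.*

**Proof.** By Lemma 2.1 and (2.12), $\Omega_0$ contains every point $x_0+u(cd+v)$ with $1\le u\le g$, $0\le c\le\sup_jc_j$ and $\|v\|\le r$. Take such $c,v$, and let $\ell\ge c$ and $t\ge\|v\|$. From (2.8) and $g_n\le g$ we obtain

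$$\|\partial_cH_n(c,v)\|\le\varphi_\ell(\ell,t),\qquad \|\partial_vH_n(c,v)-m(c)I\|\le\varphi_t(\ell,t)+m(\ell). \tag{2.14}$$

In the same way,

$$\|\partial_c^2H_n\|\le\varphi_{\ell\ell},\qquad \|\partial_c\partial_vH_n\|\le\varphi_{\ell t},\qquad \|\partial_v^2H_n\|\le\varphi_{tt}, \tag{2.15}$$

where the left sides are taken at $(c,v)$ and the right sides at $(\ell,t)$.

We prove by induction that $x_n$ exists and

$$\|v_n\|\le t_n,\qquad \|H_n(c_n,v_n)\|\le\rho_n. \tag{2.16}$$

For $n=1$ this follows from $v_1=0$ and (2.8). Assume (2.16) for some $n$. Since $m(c_n)=m(\ell_n)$ and $\varphi_t(\ell_n,t_n)<0$, the Banach lemma and (2.14) give

$$\|\partial_vH_n(c_n,v_n)^{-1}\|\le\frac1{-\varphi_t(\ell_n,t_n)}.$$

By Lemma 2.3, $x_{n+1}$ exists. As $\|z_n\|\le T$, (2.8) gives $\|e_n\|\le\alpha_n$. Comparing (2.10) with (2.6), we find

$$\|v_{n+1}-v_n\|\le t_{n+1}-t_n. \tag{2.17}$$

In particular $\|v_{n+1}\|\le t_{n+1}$.

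By (2.15), (2.17) and $|c_{n+1}-c_n|=\ell_{n+1}-\ell_n$, the first-order Taylor remainder of $H_n$ between $(c_n,v_n)$ and $(c_{n+1},v_{n+1})$ has norm at most $\nu_n$. So (2.10) yields

$$\|H_n(c_{n+1},v_{n+1})\|\le(1-\theta_n)\rho_n+\alpha_n+\nu_n.$$

The derivative of $u^{-2}R(uz)$ with respect to $u$ is $u^{-3}D(uz)$. Therefore

$$\|(H_{n+1}-H_n)(c_{n+1},v_{n+1})\|\le\int_{g_{n+1}}^{g_n}u^{-3}\|D(uz_{n+1})\|\,du\le\beta_n.$$

These two bounds and (2.7) complete the induction.

By (2.17), $\{v_n\}$ has a limit $v^*$, and $\|v^*-v_n\|\le r-t_n$. Hence $x_n=x_0+s_nd+g_nv_n$ converges to $x^*=y+v^*\in\Omega_0$, and (2.13) holds. Letting $n\to\infty$ in $F(x_n)+F'(x_n)(x_{n+1}-x_n)=0$ gives $F(x^*)=0$.

For uniqueness we use the classical fixed point argument [12]. By (2.9), a point $y+w\in\Omega_0$ solves (1.1) exactly when $w$ is a fixed point of $\Theta(w)=w-W(s_*,w)/\gamma$. The function $\psi(t)=t+p_\lambda(t)/\gamma$ is increasing and convex on $[0,\infty)$, and (2.8) gives

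$$\|\Theta(w)\|\le\psi(\|w\|),\qquad \|\Theta'(w)\|\le\psi'(\|w\|).$$

A fixed point therefore satisfies $p_\lambda(\|w\|)\ge0$, so $\|w\|\notin(r_1,r_2)$. Since $\|v^*\|\le r$, and either $r=r_1$ or $r<r_2$, we get $\|v^*\|\le r_1$.

Let $w$ be any fixed point with $\|w\|\le r_1$. Consider the iterates $\omega_j=\Theta^j(0)$ and $\tau_j=\psi^j(0)$. Then $\|\omega_j\|\le\tau_j\uparrow r_1$. If $\|w-\omega_j\|\le r_1-\tau_j$, integration of $\Theta'$ from $\omega_j$ to $w$ gives

$$\|w-\omega_{j+1}\|\le\psi(r_1)-\psi(\tau_j)=r_1-\tau_{j+1}.$$

By induction $w=\lim\omega_j$. This proves both uniqueness statements.

Finally, if $r_1<r_2$, then $\psi'(r_1)<1$, so $\Gamma_0F'(x^*)=\gamma(I-\Theta'(v^*))$ is invertible. Since $F''$ is bounded near $x^*$, the convergence is quadratic. □

**Note.** Take $\lambda=0$, $\varepsilon=ab$ and $\delta=a^2b$. Then $P_0(t)=p(a+t)$, and $\{a+t_n\}$ is the majorizing sequence of [9]. A solution $x$ with $\|x-x_0\|=t<a+r_2$ satisfies $\|x-y\|\le bt^2/2+kt^3/6<r_2$, and likewise with weak inequalities. So the criterion, error bounds and uniqueness balls of [9, Theorem 2.3] are recovered. The only difference is that, for a double root, we ask $\Omega_0$ to contain the closed ball, so that $F$ is defined at the limit.

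The following consequence has no upper bound on $ab$.

**Corollary 2.5.** *Assume (1.3), (1.4) and (1.7), with $-ab\le\lambda\le-1$ and $\overline B(x_0;2a)\subseteq\Omega_0$. If*

$$2\varepsilon|\lambda|+2b\delta+22ka^3b\le\lambda^2, \tag{2.18}$$

*then the hypotheses of Theorem 2.4 hold, with $r\le\gamma/(2b)$.*

**Proof.** Let $h=-\lambda=(\gamma^2-1)/2$. Then

$$\frac{h\sigma}\gamma=1+\frac1\gamma-\frac4{1+\gamma^2}\le1.07.$$

Indeed, $1/\gamma-4/(1+\gamma^2)$ is negative for $1\le\gamma\le3$. For $\gamma\ge3$ it is at most $1/\gamma-3.6/\gamma^2\le1/14.4$.

Take $t=\gamma/(2b)$. Since $h\le ab$, we have $a\sigma+t\le1.57a\gamma/h$. Using $M\le17\gamma/4$ and $\gamma^2\le3h$, we obtain

$$\frac{bh^2}{\gamma^2}P_\lambda(t)\le8.23\,ka^3b+0.535\,\varepsilon h+0.573\,b\delta-\frac38h^2\le0.$$

So $r\le t$. Finally $gr\le(1+h)/(2b)\le a$, which gives (2.12). □

We turn to optimality. Call $(a,b,k,\lambda,\varepsilon,\delta)$ *admissible* if (1.2) is well defined and converges to a solution for all Banach spaces $X,Y$ and all $F:X\to Y$ satisfying (1.3), (1.4) and (1.7). We consider constants with

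$$\delta\le a\varepsilon,\qquad |\lambda|+\varepsilon\le ab. \tag{2.19}$$

The first inequality is no restriction. The second says that the ball in which (1.7) places $L_F(x_0)$ lies inside the ball $\|L\|\le ab$ given by (1.3).

**Theorem 2.6.** *Let $\lambda<1/2$ and assume (2.19).*

*(i) If the constants are admissible, then $p_\lambda$ has a positive root. Hence, for $\lambda\ge0$, they are admissible if and only if $P_\lambda$ has a positive root.*

*(ii) The radii $r_1,r_2$ in Theorem 2.4 cannot be improved. For $\lambda\ge0$, there is an $F$ with equality in (2.13) for all $n\ge1$.*

*(iii) If $\lambda<0$ and the constants are admissible, then the polynomial (2.2) formed with $(a,b,k/320,\lambda,\varepsilon/4,\delta/4)$ has a positive root.*

**Proof.** We work in $\mathbb R^2$ with the norm $|\xi|+|\eta|$ and $x_0=0$. The norm of a bilinear map is then the largest norm of its values on pairs of coordinate vectors.

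(i) Put $\varepsilon'=\min\{\varepsilon,\gamma/s_*\}$ and $\delta'=\min\{\delta,a\varepsilon'\}$. Let

$$F(\xi,\eta)=\Big(\xi-a-\frac{\lambda\xi^2}{2a},\ \ \eta-\frac{\lambda+\varepsilon'}a\xi\eta-\frac{\delta'\xi^2}{2a^2}-\frac b2\eta^2-\frac k6|\xi+\eta|^3\Big). \tag{2.20}$$

Then $F'(0)=I$, $d=(a,0)$, and

$$(L_F(0)-\lambda I)(\xi,\eta)=(0,\ \delta'\xi/a+\varepsilon'\eta).$$

So (1.4) and (1.7) hold, and (1.3) follows from (2.19).

The first coordinate of $x_n$ is $as_n$. Admissibility therefore gives a solution $(as_*,\eta)$, and

$$\frac k6|as_*+\eta|^3+\frac b2\eta^2-(\gamma-\varepsilon's_*)\eta+\frac{\delta'}2s_*^2=0.$$

If $\varepsilon'=\gamma/s_*$, then $b>0$ by (2.19), and the left side is positive for every $\eta$. Hence $\varepsilon'=\varepsilon<\gamma/s_*$ and $\delta'=\delta$. The left side is now positive for $\eta\le0$, so $\eta$ is a positive root of $p_\lambda$.

(ii) When Theorem 2.4 applies, $\varepsilon'=\varepsilon$ and $\delta'=\delta$. The map (2.20) then vanishes at $y+(0,r_1)$ and at $y+(0,r_2)$. For $\lambda\ge0$ and $\ell,t\ge0$, its second component at $(a\ell,t)$ is $-\varphi(\ell,t)$. So $x_n=(as_n,t_n)$, and (2.13) is an equality.

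(iii) If $\gamma\le21$, then $2\sqrt2M<320$. By (2.3), the modified polynomial is at most $p_\lambda$ on $[0,\infty)$, and (i) applies.

Now let $\gamma>21$, so that $h=-\lambda>220$. By (i), the sum of the last three terms in (2.1) is negative at some $t>0$. Hence

$$\varepsilon+\sqrt{b\delta}<\frac\gamma{s_*}=\frac{h\gamma}{\gamma-1}\le1.05\,h,$$

and so $\varepsilon h+b\delta\le1.1025\,h^2$.

To bound $k$, consider

$$F(\xi,\eta)=\Big(\xi-a+\frac{h\xi^2}{2a},\ \ \eta+\frac ha\xi\eta+\frac b2\eta^2-\frac{k_1}6\xi^3\Big),\qquad k_1=\frac{6(1+h)(2+4h+h^2)}{(h-2)a^3b}.$$

This map satisfies (1.3), it satisfies (1.4) with constant $k_1$, and $L_F(0)=\lambda I$. Its first Newton iterates are $x_1=(a,0)$ and

$$x_2=(\xi_2,\eta_2)=\Big(\frac{a(2+h)}{2(1+h)},\ -\frac{k_1a^3(h-2)}{12(1+h)^2}\Big).$$

The matrix $F'(x_2)$ is triangular, and its diagonal entry $1+h\xi_2/a+b\eta_2$ is zero. Admissibility therefore forces $k<k_1$, which gives $ka^3b\le6.24\,h^2$.

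For the modified constants, the left side of (2.18) is thus at most $0.552\,h^2+0.429\,h^2<h^2$. Corollary 2.5 finishes the proof. □

For small $k$ the gap is much narrower than (iii) suggests. The polynomial $P_\lambda$ has a positive root for some $k>0$ exactly when $\varepsilon+\sqrt{b\delta}<\gamma/\sigma$. Under (2.19), the condition $\varepsilon+\sqrt{b\delta}<\gamma/s_*$ is necessary. By (2.3), these two thresholds differ by a factor of at most $\sqrt2$, and the factor tends to $1$ as $\lambda\to-\infty$.

On the real line the gap can be closed. We use Coppel's theorem [3]: if a continuous map of a compact interval into itself has no point of least period two, then every orbit converges to a fixed point. For its use in root finding, see Kahan [11].

**Theorem 2.7.** *Let $\lambda\in\mathbb R$, $a,k>0$ and $K=ka^2$. Consider all twice differentiable $F:\mathbb R\to\mathbb R$ that satisfy (1.4), $|\Gamma_0F(x_0)|=a$ and $L_F(x_0)=\lambda$. The sequence (1.2) is well defined and converges to a solution for all of them if and only if*

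$$\chi(s)=1-s+\frac\lambda2s^2+\frac K6s^3\ \text{ has a positive root},\qquad\text{and}\qquad K<3-\frac32\lambda. \tag{2.21}$$

**Proof.** Pass to $f(s)=F(x_0+sd)/F(x_0)$. The hypotheses become

$$f(0)=1,\qquad f'(0)=-1,\qquad |f''(s)-\lambda|\le K|s|.$$

*Necessity.* If $\chi$ has no positive root, then $f(s)=1-s+\lambda s^2/2+K|s|^3/6$ has no zero. Suppose that $\chi$ has a positive root, so that $\lambda<1/2$, but that $K\ge K_1=3-3\lambda/2$. The function $f(s)=1-s+\lambda s^2/2+K_1s^3/6$ satisfies $f(1)=f'(1)$. Its Newton sequence is either $0,1,0,1,\dots$ or undefined after the first step.

*Sufficiency.* Let $\bar s$ be the least positive root of $\chi$, and let $S=\max\{1,\bar s\}$. Put

$$j(s)=\chi(s)-s\chi'(s)=1-\frac\lambda2s^2-\frac K3s^3.$$

The second condition in (2.21) says that $j(1)>0$.

We first show that $\chi(S)\le0$. Otherwise $\bar s<1$ and $K>-3\lambda$. Then (2.21) gives $\lambda>-2$, so $\chi(s)\ge(1-s)(1+\lambda s^2/2)>0$ on $[0,1)$. This contradicts $\bar s<1$.

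If $S=1$, then $\chi'(S)=\chi(1)-j(1)<0$. If $S>1$, then $\chi(S)=0$ and $\chi'(S)\le0$. In both cases $j(S)\ge0$, and $\chi'<0$ on $[0,S)$ by the convexity of $\chi'$.

Let $\zeta(s)=\chi(s)+\chi'(s)(S-s)$. We have

$$j'(s)=-s(\lambda+Ks),\qquad \zeta'(s)=(S-s)(\lambda+Ks).$$

Since $\lambda+Ks$ is strictly increasing, it follows that on $(0,S)$

$$j\ge\min\{1,j(S)\}\ge0,\qquad \zeta<\max\{1-S,\chi(S)\}\le0.$$

On $[0,S]$ we have $f''\le\chi''$. Hence $f'-\chi'$ is nonpositive and nonincreasing, and

$$f(s)-sf'(s)\ge j(s),\qquad f(s)+f'(s)(S-s)\le\zeta(s).$$

Thus $f'<0$ on $[0,S)$. The Newton map $N(s)=s-f(s)/f'(s)$ satisfies $N(0)=1$ and $0\le N<S$ on $(0,S)$.

If $f'(S)\ne0$, then $N$ is a continuous self-map of $[0,S]$. If $f'(S)=0$, then $S>1$ and $f=\chi$ on $[0,S]$. In that case $N$ extends continuously by $N(S)=S$, and the orbit of $0$ never reaches $S$. In both cases the fixed points of $N$ are zeros of $f$.

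Suppose that $u<v$ form a two-cycle of $N$. Then $J(f)=0$, where

$$J(f)=\frac{f(v)-f(u)}{v-u}-f'(u)-f'(v).$$

Since $f'-\chi'$ is nonpositive and nonincreasing, $J(f-\chi)\ge0$. On the other hand,

$$J(\chi)=-\frac{\chi'(u)+\chi'(v)}2-\frac K{12}(v-u)^2,$$

and this expression is concave on the triangle $0\le u\le v\le S$. At the vertices $(0,0)$, $(S,S)$ and $(0,S)$ its values are

$$1,\qquad -\chi'(S)\ge0,\qquad \frac{j(S)+S-1}S>0.$$

So $J(\chi)>0$ for $u<v$, and hence $J(f)>0$, a contradiction. Coppel's theorem completes the proof. □

Finally, we extend Theorem 2.4 to a general modulus. Replace (1.4) by

$$\|\Gamma_0(F''(x)-F''(x_0))\|\le\omega(\|x-x_0\|),\qquad x\in\Omega_0, \tag{2.22}$$

where $\omega$ is continuous and nondecreasing on $[0,\infty)$, and positive on $(0,\infty)$. Put

$$\Phi(t)=\int_0^t(t-u)\omega(u)\,du,\qquad \widetilde\omega(t)=\int_0^1|2\tau-1|\,\omega(\tau t)\,d\tau,$$

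$$\alpha_n(T)=T^2(1-\theta_n)\widetilde\omega(g_nT),\qquad \beta_n(T)=T^2\int_{g_{n+1}}^{g_n}\widetilde\omega(uT)\,\frac{du}u,$$

$$\Psi(T)=g^{-2}\Phi(gT)+\sum_{n\ge1}\big(2\alpha_n(T)+\beta_n(T)\big).$$

**Theorem 2.8.** *Theorem 2.4 holds with (2.22) in place of (1.4), provided that the first terms of $p_\lambda$, $P_\lambda$ and $\varphi$ are replaced by*

$$\Phi(as_*+t),\qquad \Psi(a\sigma+t),\qquad g^{-2}\Phi\big(g(a\ell+t)\big),$$

*respectively, and that $\alpha_n,\beta_n$ are the values of the functions above at $T=a\sigma+r$.*

**Proof.** By Lemma 2.1 the series converges locally uniformly. Its sum is nondecreasing in $T$, vanishes if $\lambda\ge0$, and is positive for $T>0$ if $\lambda<0$. Also $g^{-2}\Phi(gT)\ge\Phi(T)$, and $p_\lambda$ is strictly convex and tends to infinity. So the relations among $r,r_1,r_2$ persist, as do (2.5) and the proof of Lemma 2.2. Lemma 2.3 does not use (1.4).

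In place of (2.8) we have

$$\|R^{(i)}(x)\|\le\Phi^{(i)}(\|x\|)\quad(i=0,1,2),\qquad \|D(x)\|\le\|x\|^2\,\widetilde\omega(\|x\|).$$

Since $\omega(g_nt)\le\omega(gt)$, the first of these bounds give (2.14), (2.15), the case $n=1$ of (2.16), and the estimates for $\Theta$. The last gives $\|e_n\|\le\alpha_n$ and the bound $\beta_n$ for $H_{n+1}-H_n$. These were the only uses of (2.8) in the proof of Theorem 2.4. □

For $\lambda=0$, $\varepsilon=ab$ and $\delta=a^2b$, the criterion says that $a-t+bt^2/2+\Phi(t)$ has a positive root. This is the affine invariant form of the criterion in [4]. For a power function $\omega$ it is that of [9, Theorem 2.6].

## 3. Illustrative examples and concluding remarks

In the first two examples $X=Y=C[0,1]$ with the maximum norm and $x_0=0$, so that $\Gamma_0=I$.

**Example 3.1.** Let $G(\xi,\eta)=\min\{\xi,\eta\}-\xi\eta$ and

$$F(x)(\xi)=x(\xi)-\sin\pi\xi-\int_0^1G(\xi,\eta)\Big(2x(\eta)^2+\frac16x(\eta)^3\Big)d\eta.$$

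Here $a=1$, $b=1/2$ and $k=1/8$, so (1.5) has no positive root. Condition (1.7) holds with $\lambda=0$, $\varepsilon=4/\pi^2$ and $\delta=1/4+1/\pi^2$. We find $P_0(0.6)<0$ and $P_0(1)<0$. By Theorem 2.4, Newton's method converges quadratically to a solution within distance $0.6$ of $\sin\pi\xi$. There is no other solution within distance $1$ of that function.

With $\lambda=0$, the gain comes only from a better estimate of the first step. In the next example, no bounded number of preliminary steps restores (1.6).

**Example 3.2.** Let $G$ be any continuous kernel with $|G|\le1$, possibly changing sign. Let $w$ be continuous, with minimum $4/5$ and maximum $1$. For $\mu\ge2$ put

$$F(x)(\xi)=x(\xi)+\frac\mu2x(\xi)^2+\frac k6\int_0^1G(\xi,\eta)x(\eta)^3\,d\eta-w(\xi).$$

Then $a=1$, $b=\mu$, and $L_F(0)$ is multiplication by $-\mu w$. Take $\lambda=-0.9\mu$ and $\varepsilon=\delta=0.1\mu$. Condition (2.18) holds whenever $k\le\mu/60$. Newton's method then converges, although $a_0b_0=\mu$ is arbitrarily large.

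Now fix $k$ and let $\mu\to\infty$. The operator $\mu^{-1}F$ tends to $x\mapsto x^2/2$, together with its first two derivatives, uniformly on bounded sets. Since $x_1=w$, induction gives $x_n\to2^{1-n}w$ for each fixed $n\ge1$. Consequently

$$\|F'(x_n)^{-1}F(x_n)\|\,\|F'(x_n)^{-1}F''(x_n)\|\to\frac58.$$

So, given $n_0$, condition (1.6) fails at each of $x_0,\dots,x_{n_0}$ once $\mu$ is large. In this norm, the majorant theorems of [4, 6, 9, 10, 15, 16] apply at none of these points, whereas Corollary 2.5 applies at $x_0$.

**Example 3.3.** Suppose that $L_F(x_0)=-ab\,I$, and normalize $a=1$. Take $\lambda=-ab$ and $\varepsilon=\delta=0$. Table 1 lists values of $ka^2$, rounded down, up to which convergence is guaranteed. Each entry for Theorem 2.4 can be checked by evaluating $P_\lambda$ at the indicated point.

**Table 1.** Admissible values of $ka^2$

| $ab$ | Criterion of [9] | Theorem 2.4 (Banach spaces) | Theorem 2.7 (real line) |
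|---|---|---|---|
| 0.25 | 0.41 | 0.82 ($t=0.5$) | 1.41 |
| 0.5 | no $k>0$ | 0.76 ($t=0.46$) | 1.97 |
| 4 | none | 0.79 ($t=0.24$) | $<9$ |
| 40 | none | 3.7 ($t=0.09$) | $<63$ |
| 420 | none | 35 ($t=0.025$) | $<633$ |

We close with the limits of these results. If nothing is known about $L_F(x_0)$ beyond (1.3), Theorem 2.4 gives Gutiérrez's criterion, and Theorem 2.6 shows that nothing better is then possible. Like that criterion, ours needs second derivatives, so it does not contain the theorems stated for less smooth operators. For $\lambda<0$ we have not determined the exact set of admissible constants in general Banach spaces. Under (2.19), it lies between the sets defined by $P_\lambda$ and by $p_\lambda$. The factors $4$ and $320$ in Theorem 2.6 have not been optimized.
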